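\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{tcolorbox}

\newcommand{\agg}{\mathrm{agg}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\Lreg}{\mathcal L_{\mathrm{reg}}}
\newcommand{\Gtr}{\mathscr G_{\mathrm{train}}}
\newcommand{\N}{\mathcal N}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Sparse graph neural networks extrapolate for shortest paths:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nerem, Chen, Dasgupta and Wang showed that a min-aggregation graph neural network which nearly minimizes an $L_0$-regularized loss on an explicit training set approximates $K$ steps of the Bellman-Ford algorithm on graphs of every size. We give a self-contained proof of about two pages, for all widths and depths and under the original hypotheses. The main lemma says that a sufficiently sparse network which distinguishes two particular nodes of one training graph computes a minimum over walks, with $K+1$ positive coefficients. Each coefficient can then be read from a single label. The argument improves the stated error bound by a factor of $2K$. It also shows that two training graphs suffice for the original bound, whatever the value of $K$.
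\end{abstract}

\section{Introduction}

A graph neural network (GNN) can be evaluated on graphs far larger than those it was trained on, but a small training error usually says nothing about the result. Nerem, Chen, Dasgupta and Wang \cite{NCDW} found a setting in which it does. They train a GNN with min aggregation on $O(K^2)$ small shortest-path instances and penalize the number of non-zero parameters. They prove that every near-minimizer approximates $K$ steps of the Bellman-Ford (BF) algorithm on all graphs. This paper gives a short proof of their theorem.

\begin{tcolorbox}[colframe=blue!50,colback=blue!10,boxrule=0.5pt,arc=5pt]
Suppose a GNN is as sparse as the standard implementation of BF and gives different outputs at two specified nodes of one specified graph. Then, on every graph, it runs BF with the input and each step rescaled by positive constants. The other training graphs are needed only to measure these constants.
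\end{tcolorbox}

One BF step, written $\Gamma$, replaces the feature $x_v$ of each node by $\min_{u\in\N(v)}\{x_u+x_{(u,v)}\}$. Here $x_{(u,v)}$ is an edge weight, and the neighborhood $\N(v)$ contains $v$ through a loop of weight zero. A \emph{walk to $v$} will mean a sequence $w_0,\dots,w_K=v$ with $w_{k-1}\in\N(w_k)$, so a walk may pause at no cost. For $c=(c_0,\dots,c_K)$, put
\begin{equation}\label{eq:walk}
D_c(G,v)=\min_{\text{walks to }v}\Big\{c_0\,x_{w_0}+\sum_{k=1}^K c_k\,x_{(w_{k-1},w_k)}\Big\}.
\end{equation}
Unrolling the recursion gives the classical formula $x_v(\Gamma^K(G))=D_{(1,\dots,1)}(G,v)$; see \cite{Bellman}. We show that a trained network computes $D_c$ for some $c$ close to $(1,\dots,1)$. The two minima can then be compared term by term.

\paragraph{Contribution.}
We prove the main theorem of \cite{NCDW} (Theorem 2.3 there) with the same model, training set, loss and range of parameters. From that paper we take the sparse implementation of BF, the graph $H^{(0)}_K$ and its symmetry, and the plan of using a tight parameter count to make the features scalar. The simplifications are as follows.
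\begin{itemize}
\item One integer, tracked on one graph, gives the whole parameter count. The same graph fixes all signs. The original proof uses three graphs, separate lemmas for the update and aggregation maps, and several sign arguments.
\item The original proof must find training paths on which each minimum selects the intended neighbor. This takes a locality claim, a lemma on constant features, a theory of ``path derived'' computations, and a pigeonhole argument over $\Theta(K^2)$ paths. We need none of these, because \eqref{eq:walk} gives the output at the end of every such path in closed form.
\item The estimates by differences of labels and the layer-by-layer propagation of errors also disappear. Each coefficient has its own label, and errors are compared walk by walk.
\end{itemize}
With $M$ labels and excess loss $\epsilon$, the relative error stated in \cite{NCDW} is $M\epsilon$, and the proof there ends with $2M\epsilon$. Ours is $M\epsilon/(2K)$. All numbering and comparisons refer to the arXiv version of \cite{NCDW}.

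\subsection{Related work}

\paragraph{Neural algorithmic alignment.}
The correspondence between message passing and dynamic programming was developed in \cite{Xu20,DV}. Proving that a GNN cannot separate two nodes by matching their neighborhoods is a standard technique \cite{Xu19,Morris}. Its use on $H^{(0)}_K$ to force $K$ layers that read both nodes and edges is due to \cite{NCDW}.

\paragraph{Size generalization.}
The closest later result is by Wittig et al.\ \cite{Wittig}, who use a differentiable, layer-weighted $L_1$ penalty. They were the first to reduce the training set to $K+1$ paths, which is also the number of paths we use to measure $c$. Their theorem concerns a different loss and networks with exactly $K$ layers and one aggregated coordinate, and its error bound has an additive term. Numeroso \cite{Numeroso} extracts exact dynamic programs from accurate min-aggregation networks with non-negative weights. That work also measures the coefficient of a cost by varying that cost alone. Neither result contains the theorem of \cite{NCDW}, and we know of no proof of it other than its authors'. Our proof uses no result from these papers.

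\section{Extrapolation Guarantees}

\subsection{Model}

Graphs are finite and undirected, with node features $x_v\ge0$, edge weights $x_{(u,v)}\ge0$, and a loop of weight zero at each node. A fixed constant $\beta$ stands for infinite distance, and $\mathscr G$ is the set of graphs whose total edge weight is less than $\beta$. A \emph{$t$-step instance} is obtained from a graph in $\mathscr G$ by giving a source node feature $0$, giving all other nodes feature $\beta$, and applying $\Gamma^t$.

Write $\sigma(t)=\max\{t,0\}$, $[n]=\{1,\dots,n\}$, and $\oplus$ for concatenation. An \emph{$m$-layer MLP} is a composition of maps $y\mapsto\sigma(W_jy+b_j)$ for $j=1,\dots,m$.

\begin{definition}[\cite{NCDW}]
An $L$-layer MinAgg GNN starts from $h^{(0)}_v=x_v$ and computes, for $\ell\in[L]$,
\[
h_v^{(\ell)}=f^{\up,(\ell)}\Big(\min_{u\in\N(v)}\big\{f^{\agg,(\ell)}(h_u^{(\ell-1)}\oplus x_{(u,v)})\big\}\oplus h_v^{(\ell-1)}\Big).
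\]
The maps $f^{\agg,(\ell)}$ and $f^{\up,(\ell)}$ are $m$-layer MLPs, and the minimum is taken coordinatewise. The output $h_v^{(L)}$ is a scalar, and all hidden widths are arbitrary.
\end{definition}

We call the minimum the \emph{aggregate} at $v$. The vector of all weights and biases is $\theta$, and $\|\theta\|_0$ counts its non-zero entries. Throughout, $L\ge K\ge1$, $m\ge1$, and
\[
S=mL+(m+1)K\ge3.
\]

Two kinds of instance will be used.
\begin{itemize}
\item The \emph{path} $P_n^{(t)}(a_1,\dots,a_n)$ is the $t$-step instance on nodes $v_0,\dots,v_n$, with source $v_0$ and an edge $(v_{i-1},v_i)$ of weight $a_i$ for each $i\in[n]$. For $t=1$ its features are $0,a_1,\beta,\dots,\beta$.
\item The \emph{ladder} $H_K^{(0)}$ is a $0$-step instance with source $v_0$. Its nodes form \emph{levels} $\{u_i,v_i\}$ for $0\le i\le K$. Consecutive levels are completely joined: $(v_{i-1},v_i)$ and $(u_{i-1},u_i)$ have weight $0$, while $(v_{i-1},u_i)$ and $(u_{i-1},v_i)$ have weight $1$. After $K$ steps of BF, the node $v_K$ has feature $0$ and $u_K$ has feature $1$.
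\end{itemize}

\subsection{Toy Example}

Take $K=1$ and a network of the form $h_v=\min_{u\in\N(v)}\sigma(\alpha x_u+\tau x_{(u,v)})$. On the ladder it outputs $0$ at $v_1$ and $\min\{\sigma(\alpha\beta),\sigma(\tau)\}$ at $u_1$. If these differ, then $\alpha,\tau>0$, and the network computes $D_{(\alpha,\tau)}$ on every graph. At the end of $P_2^{(1)}(a,b)$ it then outputs $\min\{\alpha a+\tau b,\alpha\beta\}$. So the label for $(a,b)=(2,0)$ measures $\alpha$. Once $\alpha\beta$ is known to be large, the label for $(0,3)$ measures $\tau$. The general proof reduces the network to $K$ layers of this form and follows the same steps.

\subsection{Main Result}

For $k\in[K]$, let $P_k[a,b]$ be the path $P_{K+1}^{(1)}(a_1,\dots,a_{K+1})$ with $a_1=a$, $a_{k+1}=b$, and all other weights zero. The training set of \cite{NCDW} is\footnote{One definition in the appendix of \cite{NCDW} leaves out $k=1$, but the proof there uses it. For $K\ge2$ it cannot be left out: all other labels are attained by walks whose first step has weight zero, so they do not bound $c_1$ from above.}
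\[
\mathscr G_K=\big\{P_k[a,b]: k\in[K],\ a\in\{0,\dots,2K\},\ b\in\{0,2K+1\}\big\}\cup\big\{P_1^{(0)}(1),\,P_2^{(1)}(1,0),\,H_K^{(0)}\big\}.
\]
These graphs belong to $\mathscr G$, which means that $\beta>4K+1$.

Let $\Gtr$ be a finite set of instances. Write $V^*(G)$ for the set of nodes reachable from the source, and let $M=\sum_{G\in\Gtr}|V^*(G)|$. (One may instead count only nodes whose label is less than $\beta$, since we use no others.) The loss is
\[
\Lreg(\theta)=\frac{\Delta}{M}+\eta\|\theta\|_0,
\qquad\text{where}\quad
\Delta=\sum_{G\in\Gtr}\ \sum_{v\in V^*(G)}\big|h_v^{(L)}(G)-x_v(\Gamma^K(G))\big|.
\]

\begin{theorem}\label{thm:main}
Let $\mathscr G_K\subseteq\Gtr$ and $0\le\epsilon<\eta<\frac1{2MS}$. The global minimum of $\Lreg$ is $\eta S$. If $\Lreg(\theta)$ is within $\epsilon$ of this minimum, then for every $G\in\mathscr G$ and every node $v$ of $G$,
\[
\Big(1-\frac{M\epsilon}{2K}\Big)\,x_v(\Gamma^K(G))\ \le\ h_v^{(L)}(G)\ \le\ \Big(1+\frac{M\epsilon}{2K}\Big)\,x_v(\Gamma^K(G)).
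\]
In particular, these bounds hold with the factors $1\pm M\epsilon$ stated in \cite{NCDW}.
\end{theorem}

\begin{proof}[Proof Sketch]
The complete proof is Appendix~\ref{sec:proof}, which has three parts.
\begin{enumerate}
\item \textbf{Implementing BF.} BF can be run with $S$ non-zero parameters. So a near-minimizer has at most $S$ of them, and its total error is less than $1$.
\item \textbf{Sparsity structure.} Such a network separates $u_K$ from $v_K$ on the ladder. This uses up all $S$ parameters and forces the output to be $D_c$ with positive coefficients.
\item \textbf{Measuring the coefficients.} The path $P_1[2K,0]$ measures $c_0$, and $P_k[0,2K+1]$ measures $c_k$.\qedhere
\end{enumerate}
\end{proof}

The walk formula also allows a single path to control all the coefficients. The next statement is proved in Appendix~\ref{sec:two} and is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:two}
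Keep $\beta>4K+1$, and replace $\mathscr G_K$ by the two graphs $H_K^{(0)}$ and $P_{K+1}^{(1)}(1,\dots,1)$. Then Theorem~\ref{thm:main} holds with the factors $1\pm M\epsilon$.
\end{proposition}

\section{Discussion}

The proof separates two roles of the training data. The ladder determines the form of the computation, through the single fact that two outputs differ. The paths determine $K+1$ numbers. Errors do not grow with the depth or with the size of the graph, because the labels measure the end-to-end coefficients $c_k$ directly.

Like the original theorem, the result describes near-minimizers and does not say that gradient descent finds one. The argument also depends on an exact count of parameters, so it does not cover the $L_1$ penalty of \cite{Wittig}.

\begin{thebibliography}{9}

\bibitem{Bellman}
R.~Bellman. On a routing problem. \emph{Quarterly of Applied Mathematics}, 16:87--90, 1958.

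\bibitem{DV}
A.~Dudzik and P.~Veli\v{c}kovi\'c. Graph neural networks are dynamic programmers. In \emph{NeurIPS}, 2022.

\bibitem{Morris}
C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In \emph{AAAI}, 2019.

\bibitem{NCDW}
R.~R. Nerem, S.~Chen, S.~Dasgupta, and Y.~Wang. Graph neural networks extrapolate out-of-distribution for shortest paths. arXiv:2503.19173, 2025. Conference version in \emph{COLT}, PMLR 336:5273--5331, 2026.

\bibitem{Numeroso}
D.~Numeroso. Approximate graph networks contain exact dynamic programs. arXiv:2612.44607, 2026.

\bibitem{Wittig}
S.~Wittig, A.~Vasileiou, R.~R. Nerem, T.~Stoll, F.~Geerts, Y.~Wang, and C.~Morris. Which algorithms can graph neural networks learn? In \emph{ICML}, 2026. arXiv:2602.13106.

\bibitem{Xu19}
K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.

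\bibitem{Xu20}
K.~Xu, J.~Li, M.~Zhang, S.~S. Du, K.~Kawarabayashi, and S.~Jegelka. What can neural networks reason about? In \emph{ICLR}, 2020.

\end{thebibliography}

\appendix

\section{Sparse MinAgg GNNs implement BF}\label{sec:proof}

\subsection{Implementing BF}

\begin{lemma}\label{lem:bf}
Some $\theta$ with $\|\theta\|_0=S$ computes $\Gamma^K$ on every graph.
\end{lemma}

\begin{proof}
Use zero biases and keep the running value in the first coordinate. In each of the first $K$ layers, the first aggregation matrix has two entries equal to $1$, which form $[h_u]_1+x_{(u,v)}$. The other $2m-1$ matrices of the layer each have a single $1$, which passes on this sum or its minimum. In each later layer the aggregation MLP is zero, and the update MLP copies $[h_v]_1$ with a single $1$ per matrix. All values are non-negative, so $\sigma$ has no effect. The count is $(2m+1)K+m(L-K)=S$.
\end{proof}

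\subsection{Sparsity structure}

\begin{lemma}\label{lem:structure}
Suppose that $\|\theta\|_0\le S$ and that the outputs at $u_K$ and $v_K$ on $H_K^{(0)}$ differ. Then $\|\theta\|_0=S$, and there are $c_0,\dots,c_K>0$ such that $h_v^{(L)}(G)=D_c(G,v)$ for every graph $G$ and node $v$.
\end{lemma}

\begin{proof}
\textbf{Counting parameters.}
Run the network on the ladder. Call level $i$ \emph{split} at time $\ell$ if $h_{u_i}^{(\ell)}\ne h_{v_i}^{(\ell)}$. If level $i$ and its adjacent levels are all unsplit, then $u_i$ and $v_i$ have the same feature and see the same (feature, weight) pairs. So level $i$ is still unsplit after the next layer.

Since level $K$ is split at time $L$, it follows that some level is split at every time. Hence no update MLP is constant, and each of the $mL$ update matrices has a non-zero entry. It also follows that the highest split level $r_\ell$ at time $\ell$ satisfies
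\[
r_0=0,\qquad r_\ell\le r_{\ell-1}+1,\qquad r_L=K.
\]
Thus at least $K$ layers are \emph{advancing}, meaning that $r_\ell>r_{\ell-1}$.

Take an advancing layer $\ell$ and put $i=r_\ell$. The nodes $u_i$ and $v_i$ enter this layer with equal features and leave with different ones, so their aggregates differ. Yet they see the same set of features, since their neighbors other than themselves coincide. They also see the same set of weights, namely $\{0,1\}$. So $f^{\agg,(\ell)}$ is neither a function of the feature alone nor a function of the weight alone. Its first matrix therefore has at least two non-zero entries, and its other $m-1$ matrices have at least one each.

We have found $mL+(m+1)K=S$ non-zero parameters, so there are no others. Consequently $\|\theta\|_0=S$, all biases vanish, exactly $K$ layers advance, and $f^{\agg,(\ell)}=0$ in the remaining layers. Apart from the first aggregation matrices, every matrix has at most one non-zero entry.

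\medskip\noindent
\textbf{Reducing to scalars.}
Call a map on non-negative vectors a \emph{wire} if it has the form $y\mapsto\gamma y_pe_q$, where $\gamma\ge0$ and $e_q$ is a standard basis vector. If $W$ vanishes outside its $(q,p)$ entry, then $\sigma(Wy)=\sigma(W_{qp})\,y_pe_q$ is a wire. A composition of wires is a wire, possibly zero. So every update MLP is a wire, and after each layer $h_v=z_ve_q$ for scalars $z_v\ge0$, with $q$ independent of $v$ and of the graph.

On the input $z_ue_q\oplus x_{(u,v)}$, each coordinate of the next aggregation MLP has the form $\sigma(\alpha z_u+\tau x_{(u,v)})$ with $\alpha,\tau\in\mathbb R$. This is clear after its first matrix, and the wires that follow preserve the form. The update wire reads one coordinate, either of $h_v$ or of the aggregate. Accordingly, on every graph, the layer acts either as a rescaling $z\mapsto\gamma z$ with $\gamma\ge0$, or as
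\[
(T_{\alpha,\tau}z)_v=\min_{u\in\N(v)}\sigma\big(\alpha z_u+\tau x_{(u,v)}\big).
\]
A rescaling cannot split a level, so the $K$ advancing layers are of the second kind. The other layers have zero aggregate, so they are rescalings. We absorb them using $T_{\alpha,\tau}(\gamma z)=T_{\gamma\alpha,\tau}z$ and $\gamma T_{\alpha,\tau}=T_{\gamma\alpha,\gamma\tau}$. The network then equals
\[
T_{\alpha_K,\tau_K}\circ\dots\circ T_{\alpha_1,\tau_1}
\]
for some real numbers $\alpha_k,\tau_k$.

\medskip\noindent
\textbf{Fixing signs.}
Each map $T_{\alpha,\tau}$ passes the value zero across an edge of weight zero. On the ladder, therefore, $v_k$ has value zero after $k$ steps, for all $0\le k\le K$. Suppose that $\alpha_k\le0$ or $\tau_k\le0$ for some $k$. Then $u_k$ also gets value zero at step $k$, from its loop in the first case and from $v_{k-1}$ in the second. This zero travels along $u_k,\dots,u_K$. The outputs at $u_K$ and $v_K$ are then both zero, a contradiction.

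So all $\alpha_k$ and $\tau_k$ are positive, and $\sigma$ can be dropped. Positive factors commute with minima. Substituting the $K$ maps into one another thus gives \eqref{eq:walk}, with $c_0=\alpha_1\cdots\alpha_K$ and $c_k=\tau_k\alpha_{k+1}\cdots\alpha_K$.
\end{proof}

\subsection{Near-minimizers approximate BF}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Applying the lemmas.}
Let $\theta$ satisfy $\Lreg(\theta)\le\eta S+\epsilon$. Since $\eta S+\epsilon<\eta(S+1)<1/M$, we have $\|\theta\|_0\le S$ and $\Delta<1$. On the ladder the labels of $u_K$ and $v_K$ differ by $1$, so their outputs cannot be equal. By Lemma~\ref{lem:structure}, $\|\theta\|_0=S$ and the network computes $D_c$ with positive coefficients. In particular, no loss is below $\eta S$, and Lemma~\ref{lem:bf} attains this value. Subtracting $\eta S$ from the loss gives
\[
\Delta\le M\epsilon<\frac1{2S}\le\frac16.
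\]

\noindent
\textbf{Measuring the coefficients.}
Consider the walks to $v_{K+1}$ in $P_{K+1}^{(1)}(a_1,\dots,a_{K+1})$. None starts at $v_0$, and only $v_1,v_2,\dots,v_{K+1}$ starts at $v_1$. All the others start at a node with feature $\beta$, and the cheapest of these stays at $v_{K+1}$. Hence
\begin{equation}\label{eq:path}
h_{v_{K+1}}^{(L)}=\min\Big\{\sum_{k=0}^Kc_ka_{k+1},\ c_0\beta\Big\},
\qquad\text{while the label is}\quad\sum_{k=0}^Ka_{k+1}.
\end{equation}
On $P_1[2K,0]$ this output is $2Kc_0$, so $2K|c_0-1|\le\Delta$. It follows that
\[
c_0\beta>4Kc_0\ge4K-2\Delta>2K+1+\Delta.
\]
On $P_k[0,2K+1]$ the output is within $\Delta$ of $2K+1$, so it is not $c_0\beta$. It is therefore $(2K+1)c_k$, and $(2K+1)|c_k-1|\le\Delta$. With $\delta=M\epsilon/(2K)$, we have shown that
\[
1-\delta\le c_k\le1+\delta\qquad(0\le k\le K).
\]

\noindent
\textbf{Passing to arbitrary graphs.}
Features and weights are non-negative. So the cost of each walk in \eqref{eq:walk} lies between $1-\delta$ and $1+\delta$ times its cost for $c=(1,\dots,1)$. Taking the minimum over walks proves the theorem.
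\end{proof}

\section{Two training graphs suffice}\label{sec:two}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
The first step of the preceding proof uses only the ladder, and the last step uses no training graph. So it is enough to show that $|c_k-1|\le\Delta$ for $0\le k\le K$. Let $y_i$ be the output at $v_i$ on $P_{K+1}^{(1)}(1,\dots,1)$, where the label is $i$, and let $s=c_0+\dots+c_K$.

Some walk to $v_1$ costs $c_k$. For $k=0$, stay at $v_1$. For $k\ge1$, start at $v_0$ and move only at step $k$. Hence $c_k\ge y_1\ge1-\Delta$. In particular $c_0\beta>\frac56(4K+1)>K+1+\Delta\ge y_{K+1}$, so \eqref{eq:path} gives $y_{K+1}=s$.

Some walk to $v_K$ costs $s-c_k$. For $k=0$, start at $v_0$ and move forward at every step. For $k\ge1$, start at $v_1$ and move forward at every step except the $k$th. Hence $c_k\le y_{K+1}-y_K\le1+\Delta$, because the errors at these two nodes add up to at most $\Delta$.
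\end{proof}

\end{document}
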